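\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\nt}{n_{\mathcal{T}}}
\newcommand{\nv}{n_{\mathcal{V}}}
\newcommand{\hb}{\bar h}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}

\title{Architecture Search from a Vanishing Fraction of the Data:\\ Guarantees for Learning-Curve Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

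\begin{document}
\maketitle

\begin{abstract}
Neural architecture search is usually run on a small proxy dataset, and the selected architecture is then trained on a much larger one. Guarantees for the train-validation split do not cover this step, because they certify only the models trained during the search. We ask when a small proxy determines the best of $2^h$ architectures for a training set of size $N$. We consider networks of any width and fixed depth, with all layers trained by a fixed number of gradient steps outside the kernel regime. The features are sub-Gaussian with effective dimension $O(N)$, and the labels are bounded but otherwise arbitrary. We prove the following.

\noindent$\bullet$ For every accuracy there is $c>0$ such that $O(N^{1-c}h^c)$ samples suffice to predict the test errors that all the architectures will have after training on $N$ samples. The prediction is a fixed linear combination of the validation losses of a constant number of small training runs with modified nonlinearities. It is accurate even when no learner can beat chance using the proxy data.

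\noindent$\bullet$ For smooth activations, learning curves have dimension-free derivatives of every order in the sample size. Hence, at learning rate $\eta$, a degree $k$ extrapolation of the unmodified network has bias $O(\eta^{k+1})$.

\noindent$\bullet$ Every method needs $\Omega(N^{k/(k+1)}h^{1/(k+1)})$ samples to resolve differences of order $\eta^k$, even with unlimited unlabeled data. For fixed $h$ and small $\eta$, cross-validation attains this bound. In the kernel regime, by contrast, $O(\sqrt{Nh})$ labels suffice at every fixed accuracy.
\end{abstract}

\section{Introduction}

Neural architecture search (NAS) compares many candidate networks, and training each of them on all the data is rarely affordable. The search is therefore run on a small proxy task, and only the winner is trained at full scale \cite{zoph,shleifer}. A refinement is to train each candidate on several small subsets and extrapolate its learning curve \cite{cortes,klein,kaplan}. Both practices rest on the belief that small experiments reveal the outcome of a large one.

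Oymak, Li and Soltanolkotabi \cite{ols} showed that about $h$ validation samples suffice to tune $h$ hyperparameters. That guarantee concerns the models that were actually trained, so selecting for a training set of size $N$ requires training the candidates on $N$ samples. Their final theorem hints that much less may do. In a bilinear model with i.i.d.\ Gaussian features and $d$ weights, a spectral method finds the best hyperparameter from $n\gtrsim\sqrt{dh}$ samples, which can be too few to learn the weights. They ask for an extension to general features and to activation search, and for a theory of NAS beyond the kernel regime.

We study the statistical side of these questions for trained nonlinear networks. The regime of interest is
\begin{equation}\label{regime}
\boxed{N:=\text{target size}\ \asymp\ \text{feature dimension}\ \gg\ n:=\text{proxy size}\ \gg\ h:=\log_2(\#\text{architectures}).}
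\end{equation}
There are two obstacles. First, every model trained on the proxy may be as bad as guessing (Theorem~\ref{thm:lower}). Second, learning curves cross. For example, let $x\sim\mathcal N(0,I_{N-1})$ and $y=\ip{\theta}{x}$ with $\|\theta\|=1$. The one-step estimator $w=\frac{\gamma}{N}\sum_{l\le n}y_lx_l$ has expected squared error
\[
1-2\gamma\rho+\gamma^2\rho(1+\rho),\qquad \rho=n/N .
\]
Every proxy with $0<\rho<1/3$ prefers $\gamma=1$ to $\gamma=1/2$. At full scale the first choice has error $1$, the same as the zero predictor, and the second has error $1/2$. In this example the curve is a polynomial, so three accurate points near the origin would correct the ranking. For a deep network on an unknown distribution there is no such formula. This raises our main question:
\begin{quote}
\emph{Can train-validation runs on a dataset that is too small for learning identify the architecture that will be best on a large dataset?}
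\end{quote}
We show that they can. The contributions and the outline of the paper are as follows.

$\bullet$ \textbf{Extrapolation with Train-Validation Split (Section~\ref{sec:main}):} We give a procedure that predicts the test error at size $N$ to any fixed accuracy from $N^{1-c}h^c$ samples, uniformly over the search space. Thus $o(N)$ samples suffice whenever $h=o(N)$. The guarantee covers feature learning, repeated passes over the data and the resulting overfitting. It needs no model for the labels, no independence between feature coordinates and no unlabeled data.

$\bullet$ \textbf{Regularity of Learning Curves (Section~\ref{sec:reg}):} When the step size per example is held fixed, the test error is a smooth function of $n/N$, uniformly in the width, dimension and distribution. A change of the nonlinearities makes it nearly polynomial without changing its values by much. These facts drive the main theorem, and they also give explicit guarantees for unmodified networks.

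$\bullet$ \textbf{Limits of Proxy Search (Section~\ref{sec:limits}):} We prove that the exponent $c$ must tend to zero as the accuracy improves, and that the condition $h=o(N)$ is necessary. For small learning rates and fixed $h$, the upper and lower bounds match. We also show that the square-root scaling of \cite{ols} extends to arbitrary features in the kernel regime, while it fails for a single trained neuron.

\section{Preliminaries and Problem Formulation}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[N]=\{1,\dots,N\}$, and $\Delta f_n=f_{n+1}-f_n$. Constants $C,c>0$ may change from line to line. They depend only on the fixed parameters of a statement: the bounds $B,D,(B_j)$ below, the accuracy $\eps$ and the order $k$. They never depend on the widths, the dimension, the sample sizes, $\eta$, the search space or the distribution.

Labeled examples $z$ are drawn i.i.d.\ from an unknown distribution $\Dc$. An architecture $\alpha$ in a finite search space $\Sc$ reads the input through a feature map $x=\phi_\alpha(z)\in\R^d$. For a failure probability $\delta$, set $\hb=\log(4|\Sc|/\delta)$.

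\begin{assumption}[Features]\label{ass:x}
Each feature map obeys $\|\E x\|\le1$ and $\E e^{\ip{u}{x-\E x}}\le e^{u^T\Sigma u/2}$ for all $u$, where $\Sigma$ is an unknown matrix with $0\preceq\Sigma\preceq I$ and $\tr\Sigma\le BN$.
\end{assumption}

This assumption is in force until Section~\ref{sec:kernel}. The trace condition keeps the effect of one gradient step on a training example's own preactivations at constant order. The dimension $d$ is unrestricted.

\paragraph{Networks.} Consider $H$ hidden layers of arbitrary widths $r_1,\dots,r_H$, and put $r_{H+1}=1$. The preactivations $g$ and the backpropagated signals $\beta$ are
\[
g^1_j=\ip{w_j}{x},\qquad g^{p+1}_j=\frac1{r_p}\sum_{j'}W^{p+1}_{jj'}\sigma_p(g^p_{j'}),\qquad
\beta^p_{j'}=\frac{\sigma_p'(g^p_{j'})}{r_{p+1}}\sum_jW^{p+1}_{jj'}\beta_j^{p+1}.
\]
The output is $f=g^{H+1}$, and $\beta^{H+1}$ is the derivative of the training loss in $f$. Given $n\le N$ examples, we run $T$ steps of gradient descent,
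\begin{equation}\label{gd}
w_j\leftarrow w_j-\frac{\gamma\eta}{N}\sum_{l\le n}\beta^1_j(z_l)x_l,\qquad
W^{p+1}_{jj'}\leftarrow W^{p+1}_{jj'}-\frac{\gamma\eta}{N}\sum_{l\le n}\beta^{p+1}_j(z_l)\,\sigma_p(g^p_{j'}(z_l)).
\end{equation}
Here $\eta\in(0,1]$ is a global learning rate, and $\gamma\in[0,B]$ may depend on the layer and the step. This is the mean-field scaling \cite{mmn,np}, in which weights can move by a constant amount at every width. For bounded widths the scaling is immaterial. The sums are divided by $N$ even when $n<N$. In other words, \emph{a proxy run uses the same step size per example as the target run}, as in the linear scaling rule of \cite{goyal}.

\begin{assumption}[Networks]\label{ass:net}
The labels obey $|y|\le1$. The training and evaluation losses are functions of $f-y$ or of $yf$. The evaluation loss, the derivative of the training loss and each $\sigma_p'$ are bounded by $B$ and $B$-Lipschitz, and $|\sigma_p(0)|\le B$. The initial weights are fixed, with $\|w_j\|\le B$ and $|W^p_{jj'}|\le B$.
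\end{assumption}

As in \cite{ols}, the activations need only two bounded derivatives. This allows GELU, Swish, softplus and tanh. Our proofs apply to the following more general class of learners.

\begin{definition}[Training program]\label{def:prog}
A nonlinearity is a $B$-Lipschitz function $\varphi:\R\to\R$ with $|\varphi(0)|\le B$. The letter $\psi$ denotes a nonlinearity that is also bounded by $B$. A training program builds functions of an example $z$, called fields, from earlier fields $a,b,c,a^\nu$ by the operations
\begin{itemize}
\item[(O0)] a fixed function of $z$ bounded by $B$, or $\ip wx$ for a fixed $w$ with $\|w\|\le B$;
\item[(O1)] $\sum_\nu\omega_\nu(z)a^\nu(z)$, with any number of fixed functions $\omega_\nu$ obeying $\sum_\nu\|\omega_\nu\|_\infty\le B$;
\item[(O2)] $\varphi(a(z))$;
\item[(O3)] $\frac\eta N\sum_{l\le n}\psi(a(z_l))\ip{x_l}{x}$;
\item[(O4)] $\psi_1\big(\frac\eta N\sum_{l\le n}\psi_2(a(z_l))\,b(z_l)\big)\,c(z)$.
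\end{itemize}
Operations are nested to depth at most $D$, and their number is arbitrary. The output is a field $o(z)=\psi(a(z))$, interpreted as the loss on $z$. The program is \emph{smooth} if its nonlinearities obey $\|\varphi^{(j)}\|_\infty\le B_j$ for every $j\ge1$.
\end{definition}

\begin{proposition}[Networks are programs]\label{prop:net}
Under Assumption~\ref{ass:net}, there is a training program whose bounds depend only on $(B,H,T)$ and whose output, with probability at least $1-e^{-N}$, is the evaluation loss of the network trained by \eqref{gd}, for every $n\le N$. It is smooth if the activations and losses have bounded derivatives of every positive order.
\end{proposition}

From now on an architecture is a feature map together with a training program. Its \emph{learning curve} is
\[
\Lc_n(\alpha)=\E[o(z_0)],\qquad 0\le n\le N,
\]
where the expectation is over $n$ training examples and an independent test example $z_0$. Our goal is to minimize $\Lc_N(\alpha)$ over $\Sc$ using far fewer than $N$ examples.

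\section{Extrapolation with Train-Validation Split}\label{sec:main}

\begin{center}\fbox{\parbox{0.95\textwidth}{
\textbf{Extrapolated validation of order $k$.} Take a training set of size $\nt=km<N$ and an independent validation set of size $\nv$. For $j=0,\dots,k$, train $\alpha$ on the first $jm$ examples and record its validation loss $v_j$. Fit a polynomial of degree $k$ through the points $(jm,v_j)$ and evaluate it at $N$:
\begin{equation}\label{EV}
\Lh(\alpha)=\sum_{j=0}^k\lambda_jv_j,\qquad \lambda_j=\prod_{0\le l\le k,\ l\ne j}\frac{N/m-l}{j-l}.\tag{EV}
\end{equation}}}\end{center}

We apply this procedure to a \emph{surrogate} $\alpha^\circ$ of each architecture. The surrogate is the same program with each nonlinearity replaced by a polynomial times a smooth cutoff. These replacements do not depend on $\Dc$, $N$ or the data.

\begin{theorem}[Search from a vanishing fraction of the data]\label{thm:main}
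For all $B,D$ and $\eps>0$ there are constants $k,C$ and a surrogate $\alpha^\circ$ for each architecture $\alpha$ such that, for every finite search space, with probability at least $1-\delta$,
\begin{equation}\label{mainbound}
\max_{\alpha\in\Sc}\big|\Lh(\alpha^\circ)-\Lc_N(\alpha)\big|\le\eps+C\Big(\frac N{\nt}\Big)^k\left[\Big(\frac{\hb}{N}\Big)^{1/4}+\sqrt{\frac{\hb}{\nv}}\,\right].
\end{equation}
In particular, suppose $\hb\le N$ and $\nt,\nv\ge N^{1-\frac1{5k}}\,\hb^{\frac1{5k}}$. Then, on the same event, a minimizer $\widehat\alpha$ of $\Lh(\alpha^\circ)$ obeys
\[
\Lc_N(\widehat\alpha)\le\min_{\alpha\in\Sc}\Lc_N(\alpha)+2\eps+4C(\hb/N)^{1/20}.
\]
\end{theorem}

The quantity $\Lc_N(\alpha)$ is the test error of the original architecture at the finite sample size $N$. It includes the effects of nonconvex optimization and of overfitting. Theorem~\ref{thm:main} thus competes with the true best architecture, as opposed to the best upper bound on the risk. The procedure also saves computation. Evaluating one architecture takes $k+1$ runs on at most $\nt$ examples, which costs an $O((\nt+\nv)/N)$ fraction of one full training run.

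The theorem extends to the continuous search spaces of \cite{ols}. Suppose that the activation of each layer is a mixture $\sum_i\alpha_i\sigma_i$, or that the feature map is a mixture $\sum_i\alpha_i\phi_i$, where the candidates satisfy our assumptions and each weight vector lies in the unit $\ell_1$ ball. Then $\Lc_N$ is $C$-Lipschitz in $\alpha$ for the $\ell_1$ norm (Appendix~\ref{app:basic}). With $h$ mixture weights in total, it suffices to search a net of size $e^{O(h)}$.

We stress that the theorem is a statement about scaling in $N$. The constants produced by the proof grow extremely fast with the depth and the number of steps, and we do not claim that the surrogates are practical. Section~\ref{sec:limits} shows that some growth of $k$ is unavoidable.

\section{Regularity of Learning Curves}\label{sec:reg}

\subsection{Smoothness, concentration and surrogates}

In the regime \eqref{regime}, a single example can move a test prediction by order $N^{-1/2}$. Summing such effects over examples gives no useful control. The next theorem shows that they cancel on average, at every order.

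\begin{theorem}[Learning curves are smooth]\label{thm:reg}
Consider a smooth program.
\begin{itemize}
\item[(i)] For every $j\ge1$ and $0\le n\le N-j$, we have $|\Delta^j\Lc_n|\le C_j(\eta/N)^j$.
\item[(ii)] For $n\le N$ and $t\ge1$, with probability at least $1-2e^{-t}$, the test error of the model trained on $n$ examples is within $C(t/N)^{1/4}$ of $\Lc_n$.
\end{itemize}
\end{theorem}

Smoothness alone does not permit long-range extrapolation, since $C_j$ may grow quickly with $j$. Nor is it enough for the curve to be within $\eps$ of a polynomial, since \eqref{EV} can amplify that error by $(N/\nt)^k$. What is needed is a nearby curve that can be measured by training and that has one \emph{small} high derivative.

\begin{proposition}[Surrogates]\label{prop:sur}
For all $B,D,\eps$ there are $k,K$ such that every program has a smooth surrogate, with bounds depending only on $B,D,\eps$, whose learning curve $\Lc^\circ$ obeys, for $N\ge K$,
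\[
\max_n|\Lc_n^\circ-\Lc_n|\le\frac\eps2,\qquad \max_n|\Delta^{k+1}\Lc^\circ_n|\le\frac{\eps}{2N^{k+1}}.
\]
\end{proposition}

Both results come from one family of norms on fields. These norms record how a field responds to the weights of any few training examples, and how much that response shrinks when some of the examples are averaged out. We show that every operation of a program is continuous in these norms. Polynomial approximation can then be propagated through training, although the same examples are reused at every step.

\subsection{Guarantees for unmodified networks}

When the learning rate is small, no surrogate is needed and the order $k$ can be chosen freely. One may also use the data more efficiently. Given $n$ examples, let $\mathrm{CV}_j$ be the validation loss averaged over all choices of $j$ training examples and one other validation example. Define
\[
\Lh^{\rm CV}(\alpha)=\sum_{j=0}^k\binom Nj\Delta^j\mathrm{CV}_0 .
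\]
This is \eqref{EV} with $m=1$, averaged over all splits. It never trains on more than $k$ examples at a time.

\begin{theorem}[Extrapolating the network itself]\label{thm:plain}
Suppose the programs are smooth, and fix $k\ge1$.
\begin{itemize}
\item[(i)] The bound \eqref{mainbound} holds with $\alpha$ in place of $\alpha^\circ$ and $C\eta^{k+1}$ in place of $\eps$.
\item[(ii)] For $2k+2\le n\le N$ and each $\alpha$,
\[
|\E\Lh^{\rm CV}(\alpha)-\Lc_N(\alpha)|\le C\eta^{k+1},\qquad \operatorname{Var}\Lh^{\rm CV}(\alpha)\le CN^k/n^{k+1}.
\]
\end{itemize}
\end{theorem}

By (ii), the median of $O(\hb)$ independent copies is accurate to $C\eta^{k+1}+\eps$ for all $\alpha\in\Sc$, with probability $1-\delta$, using $O(\hb N^{k/(k+1)})$ examples in total.

\section{Limits of Proxy Search}\label{sec:limits}

\subsection{A lower bound under feature learning}

The next result holds for all selection procedures, whatever their running time. The input distribution is known, so unlabeled data cannot help.

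\begin{theorem}[Lower bound]\label{thm:lower}
For each $k\ge1$ there is $c_k>0$ with the following property. Let $\eta\in(0,1]$, $N\ge N_0(k,\eta)$ and $64\le h\le N$. There are $2^h$ architectures, each a single smooth neuron on $\mathcal N(0,I_N)$ features trained by one gradient step, and a family of distributions with a common input marginal and labels $\pm1$, such that:
\begin{itemize}
\item[(i)] Every procedure that selects $\widehat\alpha$ from $n\le c_kN^{k/(k+1)}h^{1/(k+1)}$ examples has, for some distribution in the family and with probability at least $1/2$,
\[
\Lc_N(\widehat\alpha)\ge\min_\alpha\Lc_N(\alpha)+c_k\eta^k .
\]
\item[(ii)] Every predictor learned from $n\le N/2$ examples has, for some distribution in the family, mean squared error at least $1-n/N-\sqrt{2/N}$.
\end{itemize}
The bounds $B,D,(B_j)$ of these programs are absolute constants.
\end{theorem}

Taking $\eta=1$ in (i) shows that no single exponent $c>0$ works for all accuracies, and that $\Omega(N)$ examples are needed when $h\asymp N$. So Theorem~\ref{thm:main} has the right form. For small $\eta$ and accuracy $c_k\eta^k/2$, Theorems~\ref{thm:plain} and~\ref{thm:lower} give a sample complexity of $N(h/N)^{\Theta(1/k)}$ when $h=o(N)$. For fixed $h$ they give exactly $\Theta(N^{k/(k+1)})$. Part (ii) shows that the search succeeds on datasets from which nothing appreciably better than the zero predictor can be learned.

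\subsection{The kernel regime}\label{sec:kernel}

Kernel ridge regression, and gradient descent with squared loss on a linearized network started at the zero function, are linear in the labels. This holds for any training time. Fix $N$ training inputs and $N$ validation inputs with hidden labels $y,y'\in[-1,1]^N$. The predictions of such an architecture on the validation inputs are $S_\alpha y$, where $S_\alpha$ is computable without labels. Its full-scale validation loss is $V_\alpha=\|y'-S_\alpha y\|^2/N$. No distributional assumption is needed here.

\begin{proposition}[Product law]\label{prop:kernel}
Suppose $\|S_\alpha\|\le B$ for all $\alpha\in\Sc$, with $B\ge1$, and $2N\ge\nt\ge\nv\ge C\hb$. From two random sets of labels, of expected size $\nt$ and of size at most $\nv$, one can compute estimates such that, with probability at least $1-\delta$,
\[
\max_{\alpha\in\Sc}|\widehat V_\alpha-V_\alpha|\le CB^2\sqrt{\frac{N\hb}{\nt\nv}},
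\]
where $C$ is an absolute constant.
\end{proposition}

The condition $\nt\nv\gtrsim N\hb$ joins the two scalings found in \cite{ols}. It reads $\nv\gtrsim\hb$ when $\nt\asymp N$, and $n^2\gtrsim N\hb$ when $\nt=\nv=n$. Theorem~\ref{thm:lower} with $k\ge2$ shows that such a law fails once a single neuron is trained through its nonlinearity.

\section{Related Works}

\textbf{Validation and bilevel optimization:} The number of validation samples needed for tuning is studied in \cite{ols} through Lipschitz continuity, in \cite{bao} through stability, and in \cite{le} through piecewise polynomial structure. These results evaluate candidates at the training size at which they will be used. Our concern is the change of training size. Hyperparameter transfer across width and training horizon is studied in \cite{wen}.

\textbf{Learning curves and proxies:} Extrapolation of learning curves goes back at least to \cite{cortes}; see the survey \cite{viering}. Existing methods typically posit a parametric form or a prior for the curve \cite{klein,kaplan}, or assume a shape such as diminishing returns \cite{sabharwal}. The recent work \cite{smallruns} finds that proxy runs with tiny learning rates rank data recipes reliably. Extrapolation without a parametric assumption is classical in the unseen species problem \cite{gt,osw}. Combining estimates across sample sizes is the idea of the generalized jackknife \cite{jiao}. To our knowledge, Theorem~\ref{thm:main} is the first guarantee for extrapolating the learning curve of a trained nonlinear network that assumes neither a form for the curve nor a model for the labels.

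\textbf{Estimating learnability:} The closest statistical work is that of Kong and Valiant \cite{kv}, which builds on \cite{dicker,vg}. They estimate the error of the best linear predictor from $O(\sqrt d)$ samples when the covariance is known. Under a linear model with unknown covariance they use $d^{1-c}$ samples, by polynomial approximation, and prove lower bounds of a similar form. They also treat logistic models with Gaussian features, and pose general model classes and losses as an open direction. Our target is the outcome of a nonconvex algorithm at a finite sample size, uniformly over a large search space. For a single architecture, the square-root rate of Proposition~\ref{prop:kernel} is familiar from these works and from sampling algorithms for quadratic forms \cite{aa,bravyi}.

\textbf{High-dimensional training dynamics:} Bounded training time with sample size proportional to dimension is the standard setting of dynamical mean-field theory \cite{ccm}. In this setting, Han and Imaizumi \cite{hi} characterize deep networks of bounded width, assuming independent feature coordinates and single-index labels. They estimate the test error from the full training run, as \cite{bt} does for linear models. Definition~\ref{def:prog} is in the spirit of tensor programs \cite{yang}. Polynomial approximation of iterations and higher-order leave-out estimates are established tools in universality proofs \cite{blm,chenlam,han}, and we borrow both ideas. The additional ingredient here is a norm that tracks the gain from averaging out an example. Lemma~\ref{lem:adj} is a quantitative form of reverse-mode differentiation through training \cite{maclaurin}.

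\section{Conclusion and Future Directions}

We showed that choosing an architecture can take polynomially fewer samples than training it, for deep networks that learn features and for general sub-Gaussian data. Small train-validation runs suffice, provided that they keep the step size per example fixed and that their losses are extrapolated.

Several questions remain open. Our results require a bounded number of steps, and they exclude ReLU and wide hidden layers with $1/\sqrt{\text{width}}$ initialization. We do not know the best dependence of $k$ on the training time, or whether surrogates can be avoided for common analytic activations. When $h$ grows polynomially, our upper and lower exponents differ by a constant factor. Finally, we minimize the extrapolated loss by enumeration, and an efficient search over exponentially many architectures will need further structure.

\newpage
\appendix
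\section*{Organization of the Appendix}
\begin{enumerate}
\item Section~\ref{app:basic} gives basic estimates for programs and proves Proposition~\ref{prop:net}.
\item Section~\ref{app:calc} develops the norms on fields and proves Theorem~\ref{thm:reg}.
\item Section~\ref{app:sur} constructs the surrogates, and Section~\ref{app:main} proves Theorems~\ref{thm:main} and~\ref{thm:plain}.
\item Sections~\ref{app:lower} and~\ref{app:kernel} prove Theorem~\ref{thm:lower} and Proposition~\ref{prop:kernel}.
\end{enumerate}
We use the inequalities of Hoeffding, Efron--Stein and Fano, and concentration for the Hamming distance, as presented in \cite{conc}.

\section{Basic Estimates for Training Programs}\label{app:basic}

Draw $z_0,\dots,z_N$ i.i.d., where $z_0$ is the test example. Give $z_l$ a weight $s_l\in[0,1]$ for $l\in[N]$, and replace each sum $\frac\eta N\sum_{l\le n}$ in the program by $\frac1N\sum_{l\le N}s_l$. Training on $n$ examples corresponds to $s^n=(\eta,\dots,\eta,0,\dots,0)$, with $n$ nonzero entries.

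From here on, a \emph{field} is any function $a(z)$, also depending on $s$ and $z_1,\dots,z_N$, that is \emph{local}: when $s_l=0$, the function $a(\cdot)$ does not depend on $z_l$. Write $a_i=a(z_i)$. Let $\E_I$ integrate out $(z_l)_{l\in I}$, and put $\E_l=\E_{\{l\}}$. The test error given the training data is $\Rc(s)=\E_0[o_0]$, so that $\Lc_n=\E\Rc(s^n)$. Define linear maps on fields by
\[
\mathsf Ga=\Big\langle\frac1N\sum_{l=1}^Ns_la_lx_l,\,x\Big\rangle,\qquad \mathsf G_0a=\ip{\E_0[a_0x_0]}{x},\qquad
\mathsf Aa=\frac1N\sum_{l=1}^Ns_la_l,\qquad \mathsf A_0a=\E_0[a_0].
\]
They preserve locality. The last two are the first two with every feature vector replaced by the scalar $1$. A program consists of at most $5D$ levels of \emph{elementary operations}: (O1), a product of two fields, a nonlinearity, $\mathsf G$ or $\mathsf A$.

Let $X$ have rows $x_1,\dots,x_N$, and set
\[
\Gamma=2+\frac{\|X\|}{\sqrt N},\qquad |a|_*^2=\frac1N\sum_{l=1}^Na_l^2+\E_0[a_0^2].
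\]
Assumption~\ref{ass:x} gives $\E xx^T\preceq2I$ and $\|\ip ux\|_{L^q}\le C\sqrt q\|u\|$. Hence, for vectors $u\in\R^d$, $v\in\R^N$ and a random variable $U$,
\begin{equation}\label{basic}
|\ip ux|_*\le\Gamma\|u\|,\qquad \Big\|\frac1N\sum_lv_lx_l\Big\|\le\frac{\Gamma\|v\|}{\sqrt N},\qquad \|\E[Ux]\|\le\sqrt2\,\|U\|_{L^2}.
\end{equation}

\begin{lemma}\label{lem:op}
For $t\ge0$, $\Pro(\Gamma>C+C\sqrt{t/N})\le e^{-t}$. Thus $\|\Gamma\|_{L^q}\le C(1+\sqrt{q/N})$.
\end{lemma}
\begin{proof}
The mean contributes at most $\sqrt N$ to $\|X\|$, so assume $\E x=0$. For a unit vector $v$, the vector $Y=X^Tv$ obeys $\E e^{\ip uY}\le e^{u^T\Sigma u/2}$. For such a vector, \cite{hkz} gives $\Pro(\|Y\|>\sqrt{\tr\Sigma}+\sqrt{2t})\le e^{-t}$. Take a union bound over a $1/2$-net of the unit sphere of size $5^N$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
Run two programs with weights $s$ and $\tilde s$. Suppose they are identical except that corresponding nonlinearities differ by at most $\xi(1+|u|)$ at each $u$, and that their features obey $x-\tilde x=\xi\bar x$, where $x,\tilde x,\bar x$ satisfy Assumption~\ref{ass:x}. Let $\Gamma$ be the largest of its three values, and put $e=\xi+\|s-\tilde s\|/\sqrt N$. Then corresponding fields of the programs obey
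\[
|a|_*\le C\Gamma^2,\qquad |a-\tilde a|_*\le C\Gamma^Ce .
\]
Each field of type (O3) equals $\ip ux$ with $\|u\|\le B\Gamma$ and $\|u-\tilde u\|\le C\Gamma^Ce$.
\end{lemma}
\begin{proof}
By \eqref{basic}, fields of types (O0) and (O3) have $|a|_*\le B\Gamma^2$, and $\|u\|\le B\Gamma$. The other operations increase $1+|a|_*$ by at most a constant factor. This proves the size bounds.

For the differences we induct on the depth. Operation (O1) is immediate. Any nonlinearity obeys $|\varphi(a)-\tilde\varphi(\tilde a)|_*\le B|a-\tilde a|_*+\xi(2+|\tilde a|_*)$. For (O3), \eqref{basic} gives
\[
\|u-\tilde u\|\le\Gamma\big(2Be+|\psi(a)-\tilde\psi(\tilde a)|_*\big),\qquad |\ip ux-\ip{\tilde u}{\tilde x}|_*\le\Gamma\|u-\tilde u\|+\xi\Gamma\|\tilde u\|.
\]
The second inequality also covers (O0). For (O4), let $\mu=\frac1N\sum_ls_l\psi_2(a_l)b_l$. By Cauchy--Schwarz, $|\mu|\le B|b|_*$ and
\[
|\mu-\tilde\mu|\le\big(Be+|\psi_2(a)-\tilde\psi_2(\tilde a)|_*\big)|b|_*+B|b-\tilde b|_* .
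\]
The two resulting fields differ in $|\cdot|_*$ by at most $|\psi_1(\mu)-\tilde\psi_1(\tilde\mu)|\,|c|_*+B|c-\tilde c|_*$.
\end{proof}

Lemmas~\ref{lem:op} and~\ref{lem:stab} show that such a perturbation changes the learning curve by at most $C\xi$. By H\"older's inequality, Assumption~\ref{ass:x} is preserved under mixtures with weights in the unit $\ell_1$ ball. Taking $\xi=C\|\alpha-\tilde\alpha\|_1$ proves the Lipschitz claim of Section~\ref{sec:main}.

\begin{lemma}[Tails]\label{lem:tail}
Every argument $a$ of a nonlinearity in a program obeys $\|a_i\|_{L^q}\le C\sqrt q$, for all $s$, $0\le i\le N$ and $2\le q\le N$.
\end{lemma}
\begin{proof}
For $q\le N$, fixed powers of $\Gamma$ are bounded in $L^q$. This covers the argument $\mu$ in (O4), since $|\mu|\le C\Gamma^2$. All other arguments are fields of the program. The bound holds for (O0) and is preserved by (O1), (O2) and (O4). For (O3) and $i=0$, the vector $u$ is independent of $x_0$ and $\|u\|\le B\Gamma$. For $i\ge1$, let $u'$ be the value of $u$ at $s_i=0$. It is independent of $z_i$, so $\|\ip{u'}{x_i}\|_{L^q}\le C\sqrt q$. Lemma~\ref{lem:stab} and $\|x_i\|\le\Gamma\sqrt N$ give $|\ip{u-u'}{x_i}|\le C\Gamma^C$.
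\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Work on the event $\Gamma\le C$, which has probability at least $1-e^{-N}$. Suppose the current weights are bounded by a constant. The forward recursion gives $|g^p_j|_*\le C$, and the backward recursion gives $\sup_z|\beta^p_j(z)|\le C$. By \eqref{basic} and Cauchy--Schwarz, the increments in \eqref{gd} are then bounded. By induction over the $T$ steps, all weights, increments and backward signals are bounded by a constant $C_1$.

Let $\psi$ be smooth and compactly supported, and equal to the identity on $[-C_1,C_1]$. Inserting it changes nothing on our event. After unrolling \eqref{gd} for $t$ steps, $g^1_j$ is a linear combination of one field of type (O0) and $t$ fields of type (O3). The product of a weight $W^p_{jj'}$ with a field $c$ is a linear combination of $c$ and $t$ fields of type (O4). Averages over neurons are of type (O1), whatever the width. The remaining product in the backward recursion has two bounded factors. It is obtained from $4ab=(a+b)^2-(a-b)^2$ with a smoothly truncated square. Labels enter through (O0) and (O1). The total depth is $O(HT)$.
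\end{proof}

\section{A Leave-Out Calculus (Proof of Theorem~\ref{thm:reg})}\label{app:calc}

For $J\subseteq[N]$, let $\partial_J=\prod_{l\in J}\partial/\partial s_l$. For a field that is smooth in $s$ and an integer $m\ge2$, define
\begin{equation}\label{norm}
\|a\|_m=\sup\ N^{(|J\setminus\{i\}|+|I|)/2}\,\big\|\E_I\,\partial_Ja_i\big\|_{L^m}.
\end{equation}
The supremum is over $s\in[0,1]^N$, $0\le i\le N$, $|J|\le m$ and $I\subseteq J\setminus\{i\}$. Thus each derivative in the weight of another example must gain a factor $N^{-1/2}$, and averaging out that example must gain another. All fields below, and their derivatives, are bounded by polynomials in $\|x_0\|,\dots,\|x_N\|$. This justifies exchanging derivatives and integrals.

\begin{lemma}[Calculus]\label{lem:calc}
For every $m$ there are $m'$ and $C$, independent of $N$, such that for all fields $a,b$ and smooth functions $\varphi$:
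\begin{itemize}
\item[(a)] $\|ab\|_m\le C\|a\|_{m'}\|b\|_{m'}$, and $\|\omega a\|_m\le\|\omega\|_\infty\|a\|_m$ for a fixed function $\omega(z)$.
\item[(b)] $\|\varphi(a)\|_m\le C\Phi\,(1+\|a\|_{m'})^{2m}$, where $\Phi=\max_{0\le j\le m'}\sup_{i,s}\|\varphi^{(j)}(a_i)\|_{L^{m'}}$.
\item[(c)] Each of $\|\mathsf Ga\|_m$, $\|\mathsf G_0a\|_m$, $\|\mathsf Aa\|_m$, $\|\mathsf A_0a\|_m$ is at most $C\|a\|_{m'}$.
\end{itemize}
Consequently, every field arising in a smooth program obeys $\|a\|_m\le C_m$ for all $m$.
\end{lemma}
\begin{proof}
\emph{Parts (a) and (b).} Fix $i,J,I$ as in \eqref{norm}. The claim about $\omega$ holds because $i\notin I$. By the product and chain rules, $\partial_J(ab)_i$ and $\partial_J\varphi(a)_i$ are sums of boundedly many products $\prod_\nu F_\nu$. Each factor has an associated set $J_\nu$, possibly empty, and these sets partition $J$. A factor is $\partial_{J_\nu}a_i$, or $\partial_{J_\nu}b_i$, or $\varphi^{(r)}(a_i)$. The last kind has $J_\nu=\emptyset$ and occurs once in each product for (b).

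Fix $q$ and take $m'$ large. For all $K\subseteq I\setminus J_\nu$ and $I'\subseteq I\cap J_\nu$, uniformly in $s$,
\begin{equation}\label{factor}
\|\E_{I'}\partial_KF_\nu\|_{L^q}\le M_\nu\,N^{-(|J_\nu\setminus\{i\}|+|K|+|I'|)/2}.
\end{equation}
For the first two kinds this is the definition, with $M_\nu=\|a\|_{m'}$ or $\|b\|_{m'}$. For the third kind $I'=\emptyset$, and the chain rule and H\"older's inequality give \eqref{factor} with $M_\nu=C\Phi(1+\|a\|_{m'})^m$.

Expand each $F_\nu$ in each variable $s_l$ with $l\in I\setminus J_\nu$, using $F=F|_{s_l=0}+\int_0^{s_l}\partial_lF$. The product becomes a sum, over sets $K_\nu\subseteq I\setminus J_\nu$, of integrals of $\prod_\nu\partial_{K_\nu}F_\nu$ over regions of volume at most one. The factor $\nu$ is evaluated at its own weight vector, which vanishes on $I\setminus(J_\nu\cup K_\nu)$. Put $I^*=I\setminus\bigcup_\nu K_\nu$. By locality, for $l\in I^*$ only the factor with $l\in J_\nu$ depends on $z_l$. Therefore
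\[
\E_{I^*}\prod_\nu\partial_{K_\nu}F_\nu=\prod_\nu\E_{I^*\cap J_\nu}\partial_{K_\nu}F_\nu .
\]
The remaining expectation $\E_{I\setminus I^*}$ is a contraction on $L^m$. Apply H\"older's inequality and \eqref{factor}. The total power of $N^{-1/2}$ is
\[
|J\setminus\{i\}|+\sum_\nu|K_\nu|+|I^*|\ \ge\ |J\setminus\{i\}|+|I|,
\]
as required.

\emph{Part (c).} It suffices to treat $\mathsf G$ and $\mathsf G_0$. Write the resulting field as $\ip ux$. We first show that, for fixed $q$ and all $I\subseteq J$ with $|J|\le m+1$,
\begin{equation}\label{vector}
\big\|\,\|\E_I\partial_Ju\|\,\big\|_{L^q}\le CM,\qquad M:=N^{-(|J|+|I|)/2}\|a\|_{m'}.
\end{equation}
For $u=\E_0[a_0x_0]$, this follows from the last inequality in \eqref{basic}. For $u=\frac1N\sum_ls_la_lx_l$, let $v_l=\E_{I\setminus\{l\}}\partial_J(s_la_l)$. If $l\in J$, then $\partial_J(s_la_l)=s_l\partial_Ja_l+\partial_{J\setminus\{l\}}a_l$. So $\|v_l\|_{L^{2q}}$ is at most $M$ for $l\notin J$, at most $2\sqrt NM$ for $l\in J\setminus I$, and at most $2NM$ for $l\in I$. Now
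\[
\E_I\partial_Ju=\frac1N\sum_{l\notin I}v_lx_l+\frac1N\sum_{l\in I}\E_l[v_lx_l].
\]
By \eqref{basic}, its norm is at most
\[
\Gamma\Big(\frac1N\sum_{l\notin I}v_l^2\Big)^{1/2}+\frac{\sqrt2}N\sum_{l\in I}(\E_lv_l^2)^{1/2}.
\]
The inequalities of H\"older and Minkowski, with Lemma~\ref{lem:op}, give \eqref{vector}.

It remains to bound $\E_I\partial_J\ip u{x_i}=\ip{\E_I\partial_Ju}{x_i}$ for $i\notin I$. If $i=0$, the two vectors are independent, and the $L^m$ norm is at most $CM$. If $i\in J$, then $\|x_i\|\le\Gamma\sqrt N$ gives the bound $C\sqrt NM$, which \eqref{norm} allows. Otherwise write
\[
\E_I\partial_Ju=\E_I\partial_Ju\big|_{s_i=0}+\int_0^{s_i}\E_I\partial_{J\cup\{i\}}u .
\]
The first vector is independent of $z_i$, so it contributes at most $CM$. By \eqref{vector}, the second has norm at most $CM/\sqrt N$ in $L^{2m}$, so it also contributes at most $CM$.

Fields of type (O0) do not depend on $s$ and have bounded moments. The final claim follows by induction on the depth.
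\end{proof}

The norm \eqref{norm} records the gain from averaging out training examples. The next lemma gives the same gain for the test example.

\begin{lemma}[Influence on the test error]\label{lem:adj}
For a smooth program, all $s$, and $I\subsetneq J\subseteq[N]$,
\[
\|\E_I\partial_J\Rc(s)\|_{L^2}\le C_{|J|}\,N^{-(|J|+|I|+1)/2}.
\]
\end{lemma}
\begin{proof}
Let $[b,b']$ denote either of the pairings $\E_0[b_0b'_0]$ and $\frac1N\sum_ls_lb_lb'_l$. We claim that for every field $a$ arising in the program and every field $b$, there is a field $c$ with
\[
[b,\partial_ia]=c_i/N\quad\text{for all }i\in[N],\qquad \|c\|_m\le C\|b\|_{m'} .
\]
Here $m$ is arbitrary, and $m'$ and $C$ depend on $m$.

We induct over the elementary operations, treating both pairings together. For (O0), take $c=0$. For linear combinations, nonlinearities and products, use Lemma~\ref{lem:calc} and the identities
\[
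[b,\partial_i(\omega a)]=[\omega b,\partial_ia],\quad [b,\partial_i\varphi(a)]=[b\varphi'(a),\partial_ia],\quad [b,\partial_i(aa')]=[ba',\partial_ia]+[ba,\partial_ia'].
\]
For $\mathsf Ga$, let $b'=\mathsf G_0b$ for the first pairing and $b'=\mathsf Gb$ for the second. Exchanging the order of summation gives
\[
[b,\partial_i\mathsf Ga]=\frac1Nb'_ia_i+\frac1N\sum_ls_lb'_l\,\partial_ia_l .
\]
The first term has the required form by Lemma~\ref{lem:calc}, and the second by induction. The case of $\mathsf A$ is identical.

Taking $a=o$ and $b=1$ yields $\partial_i\Rc=c_i/N$ with $\|c\|_m\le C_m$. Choose $i\in J\setminus I$. Then $\E_I\partial_J\Rc=N^{-1}\E_I\partial_{J\setminus\{i\}}c_i$, and \eqref{norm} gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
(i) Let $J=\{n+1,\dots,n+j\}$. Start from $s^n$ and let the weights in $J$ vary over $[0,\eta]^J$. At a corner of this cube with $r$ nonzero coordinates, $\E o_0=\Lc_{n+r}$ by exchangeability. Hence
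\begin{equation}\label{diff}
|\Delta^j\Lc_n|=\Big|\int_{[0,\eta]^J}\E\,\partial_Jo_0\Big|\le\Big(\frac\eta N\Big)^j\|o\|_{\max(j,2)},
\end{equation}
where we took $i=0$ and $I=J$ in \eqref{norm}.

(ii) The output is bounded, so assume $t\le N$. Setting $s_i=0$ removes the dependence on $z_i$, and by Lemma~\ref{lem:adj} it changes $\Rc$ by at most $C/N$ in $L^2$. The Efron--Stein inequality gives $\operatorname{Var}\Rc(s^n)\le C/N$. Thus the set $\mathcal A$ of samples $(z_1,\dots,z_N)$ with $|\Rc(s^n)-\Lc_n|\le C/\sqrt N$ and $\Gamma\le C$ has probability at least $1/2$.

For a set of product measure at least $1/2$, a random point is within Hamming distance $2\sqrt{Nt}$ of the set with probability at least $1-e^{-t}$. Also $\Gamma\le C$ with probability at least $1-e^{-t}$. On both events, choose a sample in $\mathcal A$ that differs from ours on a set $K$ with $|K|\le2\sqrt{Nt}$. Set the weights in $K$ to zero. By locality, the two samples now have the same test error. By Lemma~\ref{lem:stab}, each test error has moved by at most $C\sqrt{|K|/N}\le C(t/N)^{1/4}$.
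\end{proof}

\section{Construction of the Surrogates (Proof of Proposition~\ref{prop:sur})}\label{app:sur}

Fix a smooth cutoff $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

\begin{lemma}[Polynomial approximation]\label{lem:poly}
Let $\varphi$ be a smooth nonlinearity. For all $A\ge1$, $m\ge2$ and $\xi>0$, there are $K=K(A,m,\xi,B,(B_j))$ and a polynomial $P$, with degree and coefficients bounded by $K$, such that
\[
\max_{0\le j\le m}\|(\varphi-P)^{(j)}(U)\|_{L^m}\le\xi
\]
for every random variable $U$ with $\|U\|_{L^q}\le A\sqrt q$ for $2\le q\le K$.
\end{lemma}
\begin{proof}
For $\Lambda\ge1$, let $\varphi_1$ be the periodic extension of $\varphi(u)\chi(u/\Lambda)$ from $[-3\Lambda,3\Lambda]$. For $j\le m$,
\[
|(\varphi-\varphi_1)^{(j)}(u)|\le C|u|\mathbf 1_{|u|>\Lambda}\le Cu^2/\Lambda .
\]
Fix $\Lambda$ so that this contributes at most $\xi/3$. The Fourier series of $\varphi_1$ converges in $C^m$ at a rate determined by $\Lambda$, $B$ and $(B_j)$. Take a partial sum $S$ with error at most $\xi/3$. Let $\Omega\ge1$ bound its frequencies and the sum of its absolute coefficients. The Taylor polynomial $P$ of $S$ of degree $r-1$ obeys $|(S-P)^{(j)}(u)|\le\Omega^{r+1}|u|^{r-j}/(r-j)!$. If $K\ge mr$, its error in $L^m$ is at most $\Omega^{r+1}(A\sqrt{mr})^r/(r-m)!$, which tends to zero as $r\to\infty$.
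\end{proof}

\noindent\textbf{Step 1: Smoothing.} Convolve every nonlinearity with a narrow Gaussian density. This gives a smooth program with $B$ at most doubled. By Lemma~\ref{lem:stab}, a small enough width changes the learning curve by at most $\eps/6$. Let $a$ denote the fields of this program, split into elementary operations.

\medskip\noindent\textbf{Step 2: Polynomials.} We claim that for all $j,m,\xi$ there is $K$ with the following property. The nonlinearities in the first $j$ levels can be replaced by polynomials, with degrees and coefficients bounded by $K$, so that for $N\ge K$ the resulting fields obey $\|a-\tilde a\|_m\le\xi$ in those levels.

The claim is trivial for $j=0$. Consider a field $\varphi(a)$ at level $j$. The field $a$ has bounded norms by Lemma~\ref{lem:calc}, and it satisfies the moment condition of Lemma~\ref{lem:poly} by Lemma~\ref{lem:tail}. So Lemma~\ref{lem:calc}(b), applied to $\varphi-P$, provides a polynomial with $\|(\varphi-P)(a)\|_m\le\xi/2$. Fix these polynomials at level $j$ \emph{before} treating the lower levels.

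We can write $P(a)-P(\tilde a)=(a-\tilde a)Q(a,\tilde a)$ for a polynomial $Q$. By Lemma~\ref{lem:calc}(a), there are $m''\ge m$ and $C$ with
\begin{equation}\label{polylip}
\|P(a)-P(\tilde a)\|_m\le C\|a-\tilde a\|_{m''}\big(1+\|a\|_{m''}+\|\tilde a\|_{m''}\big)^C .
\end{equation}
The other elementary operations obey bounds of the same kind, by parts (a) and (c). Now apply the induction hypothesis at level $j-1$, with $m''$ and a small enough tolerance. This proves the claim. All bounds are uniform over the operations in a level, so their number does not matter.

We obtain an output $\tilde o$ with $\|o-\tilde o\|_2\le\eps/6$. It is a polynomial in $s$. Its degree is at most some $k=k(B,D,\eps)\ge1$, because $\mathsf G$ and $\mathsf A$ raise the degree by one and the other operations multiply it by a bounded factor. Hence
\begin{equation}\label{vanish}
\partial_J\tilde o=0\qquad\text{whenever }|J|=k+1 .
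\end{equation}

\noindent\textbf{Step 3: Cutoff.} Replace each polynomial $P$ by $P_\Lambda(u)=P(u)\chi(u/\Lambda)$ with $\Lambda\ge1$, and call the resulting fields $a^\circ$. With constants independent of $\Lambda$,
\[
|(P_\Lambda-P)^{(j)}(u)|\le C_j(1+|u|)^{C}\mathbf 1_{|u|>\Lambda}\le C_j(1+|u|)^{C+1}/\Lambda .
\]
Write $P_\Lambda(a^\circ)-P(\tilde a)=(P_\Lambda-P)(a^\circ)+\big(P(a^\circ)-P(\tilde a)\big)$. Bound the first term by Lemma~\ref{lem:calc}(b) and the second as in \eqref{polylip}. Induction over the levels gives $\|a^\circ-\tilde a\|_m\le C_m/\Lambda$ for every $m$. Choose $\Lambda=\Lambda(B,D,\eps)$ so that $\|o^\circ-\tilde o\|_{k+1}\le\eps/6$.

Each $P_\Lambda$ is smooth and compactly supported, so this defines a smooth program. The three steps change the learning curve by at most $\eps/2$ in total. By \eqref{vanish}, we may replace $o^\circ$ by $o^\circ-\tilde o$ in the integral in \eqref{diff} with $j=k+1$. This gives $|\Delta^{k+1}\Lc_n^\circ|\le\eps/(6N^{k+1})$. \qed

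\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:plain}}\label{app:main}

\begin{lemma}[Interpolation]\label{lem:interp}
Let $km<N$, and let $Q$ be the polynomial of degree at most $k$ that agrees with a sequence $f_0,\dots,f_N$ at $0,m,\dots,km$. Then
\[
|f_N-Q(N)|\le\frac{N^{k+1}}{(k+1)!}\max_n|\Delta^{k+1}f_n| .
\]
\end{lemma}
\begin{proof}
Let $\pi(n)=\prod_{j=0}^k(n-jm)$, and choose $\kappa$ so that $g=f-Q-\kappa\pi$ vanishes at $N$. Say that $g$ alternates at $n_0<\dots<n_r$ if $(-1)^{r-j}g_{n_j}\ge0$ for all $j$. In that case $\Delta g$ alternates at some $r$ points, one in each interval $[n_j,n_{j+1})$. Both $g$ and $-g$ alternate at their $k+2$ zeros. So $\Delta^{k+1}g=\Delta^{k+1}f-\kappa(k+1)!$ takes a nonnegative value and a nonpositive value. Thus $|\kappa|(k+1)!\le\max_n|\Delta^{k+1}f_n|$. Finally, $|\pi(N)|\le N^{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:plain}(i)]
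Apply \eqref{EV} to a family of smooth programs, and set $t=\hb+\log(k+1)$. Use Theorem~\ref{thm:reg}(ii) for the training set and Hoeffding's inequality for the validation set. Each run obeys
\[
|v_j-\Lc_{jm}|\le C(t/N)^{1/4}+C\sqrt{t/\nv}
\]
with probability at least $1-4e^{-t}$. So all runs of all architectures do, with probability at least $1-\delta$. Since $\sum_j|\lambda_j|\le C(N/\nt)^k$, Lemma~\ref{lem:interp} gives
\[
|\Lh-\Lc_N|\le N^{k+1}\max_n|\Delta^{k+1}\Lc_n|+C\Big(\frac N{\nt}\Big)^k\left[\Big(\frac\hb N\Big)^{1/4}+\sqrt{\frac\hb\nv}\,\right].
\]
Theorem~\ref{thm:reg}(i) now yields Theorem~\ref{thm:plain}(i). Applying the same bound to the surrogates of Proposition~\ref{prop:sur} yields \eqref{mainbound} for $N\ge K$. For $N<K$, it holds after enlarging $C$, because all losses are bounded and $\hb\ge1$.

For the last claim of Theorem~\ref{thm:main}, the sample sizes give $(N/\nt)^k\le(N/\hb)^{1/5}$ and $\sqrt{\hb/\nv}\le(\hb/N)^{2/5}$. So the right side of \eqref{mainbound} is at most $\eps+2C(\hb/N)^{1/20}$. A minimizer loses at most twice this amount.
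\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}(ii)]
We have $\E\,\mathrm{CV}_j=\Lc_j$. By Newton's formula, $\E\Lh^{\rm CV}$ is the interpolant of Lemma~\ref{lem:interp} with $m=1$, evaluated at $N$. The bias bound follows from Theorem~\ref{thm:reg}(i).

The statistic $\Delta^j\mathrm{CV}_0$ is the U-statistic with kernel $F(z_0,\dots,z_j)=\int_{[0,\eta]^j}\partial_{[j]}o_0$, where all weights outside $[j]$ are zero. Hoeffding's variance formula \cite{hoeffding} gives
\[
\operatorname{Var}(\Delta^j\mathrm{CV}_0)\le C\sum_{\emptyset\ne A\subseteq\{0,\dots,j\}}n^{-|A|}\,\big\|\E[F\mid z_A]\big\|_{L^2}^2 .
\]
Let $I=[j]\setminus A$. If $0\in A$, then $|I|=j-|A|+1$ and we use \eqref{norm}. If $0\notin A$, then $|I|=j-|A|<j$ and we use Lemma~\ref{lem:adj}. In both cases the squared norm is at most $CN^{-2j+|A|-1}$. Hence
\[
\operatorname{Var}\Big(\binom Nj\Delta^j\mathrm{CV}_0\Big)\le C\sum_{r=1}^{j+1}\frac{N^{r-1}}{n^r}\le\frac{CN^k}{n^{k+1}} .
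\]
Summing the standard deviations over $j\le k$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent\textbf{Step 1: The instance.} Let $\sigma(u)=\cos u+\sin u$, and define
\[
g(u)=\kappa\sum_{l=0}^k(-1)^{k-l}\binom kle^{l^2/2}\sigma(lu),
\]
where $\kappa=\kappa(k)\in(0,1/2]$ is chosen so that $|g|\le1$. Let $(G,G')$ be centered and jointly Gaussian, with variances $1$ and $v$ and covariance $r$. Since $\sigma(a)\sigma(b)=\cos(a-b)+\sin(a+b)$,
\begin{equation}\label{gauss}
\E g(G)\sigma(G')=\kappa e^{-v/2}(e^r-1)^k,\qquad \E\sin(G)\sigma(G')=e^{-(1+v)/2}\sinh r,\qquad \E\sigma(G')^2=1.
\end{equation}
Take $G'=rG$ and differentiate at $r=0$. No derivative of $\sigma$ vanishes at zero, so $g$ is orthogonal to all polynomials of degree below $k$ under the Gaussian measure. Also $\E Gg(G)=\kappa\mathbf 1_{k=1}$. The Hermite expansion then gives
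\begin{equation}\label{mehler}
|\E g(G)g(G')|\le|r|^k\qquad\text{when }v=1 .
\end{equation}

An input is a pair $(u,Z)\in\R^N\times\R^{h\times N}$ of one of two equally likely types. In type 1, $u$ is standard Gaussian and $Z=0$. In type 2, $u=0$ and $Z$ has i.i.d.\ standard Gaussian entries. The search space is $\Sc=\{\pm h^{-1/2}\}^h$, with features $\phi_\alpha=u+Z^T\alpha\sim\mathcal N(0,I_N)$. For $\alpha_\star\in\Sc$ and a unit vector $\theta$, the label $y\in\{\pm1\}$ has conditional mean $\sin\ip\theta u$ in type 1 and $g(\alpha_\star^TZ\theta)$ in type 2. In particular $\E y=0$.

The network is $f=\sigma(\ip w{\phi_\alpha})$, started at $w=0$, with loss $(y-f)^2/2$. Residuals are bounded by $3$, so this is a smooth program with absolute bounds. One step gives $w=\frac\eta N\sum_{l\le N}(y_l-1)\phi_\alpha(z_l)$.

\medskip\noindent\textbf{Step 2: The gap between architectures.} Put $\tau=\ip\alpha{\alpha_\star}$. The component of $\phi_\alpha$ orthogonal to $\theta$ is standard Gaussian and independent of $(y,\ip{\phi_\alpha}\theta)$. Moreover $\E(y-1)^2=2$. Hence, in probability as $N\to\infty$ and uniformly in $\tau$,
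\[
\ip w\theta\to r=r(\tau):=\frac\eta2\big(e^{-1/2}+\kappa\tau\mathbf 1_{k=1}\big)\in(0,1),\qquad \|w\|^2\to r^2+2\eta^2 .
\]
By \eqref{gauss} and boundedness of the loss,
\[
\Lc_N(\alpha)=1-\tfrac12e^{-\eta^2-r^2/2}\Big[e^{-1/2}\sinh r+\kappa(e^{\tau r}-1)^k\Big]+o(1).
\]
The functions $e^{-r^2/2}\sinh r$ and $e^{-r^2/2}(e^r-1)^k$ increase on $[0,1]$. Also $r(\tau)\le r(1)$ and $r(1)\ge0.3\eta$. If $|\tau|\le1/2$, then $|e^{\tau r}-1|\le(e^r-1)/2$. Therefore, for $|\tau|\le1/2$ and $N\ge N_0(k,\eta)$,
\begin{equation}\label{gap}
\Lc_N(\alpha)-\Lc_N(\alpha_\star)\ge\tfrac14e^{-3/2}\kappa(0.3\eta)^k-o(1)\ge c_k\eta^k .
\end{equation}

\noindent\textbf{Step 3: The information bound.} Draw $\alpha_\star$ and $\theta$ uniformly and independently. Draw a Gaussian vector $u_l$ for each of the $n$ examples, leaving it unused in type 2. Let $\Pi$ project onto their span. Let $\mathcal G$ consist of the types, the vectors $u_l$, the vector $\Pi\theta$ and the labels of type 1. Given $\mathcal G$, the direction of $\theta-\Pi\theta$ is uniform in a space of dimension $N-n$. Two independent posterior draws therefore obey
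\begin{equation}\label{overlap}
|\ip\theta{\theta'}|\le q+|\zeta| .
\end{equation}
Here $q=\|\Pi\theta\|^2\sim\mathrm{Beta}(\frac n2,\frac{N-n}2)$, and $\zeta$ is a coordinate of a uniform unit vector in $\R^{N-n}$. In particular $\E q^k\le C(n/N)^k$, and $\zeta$ is sub-Gaussian with variance proxy $1/(N-n)$.

Let $\Pro$ be the joint law of $\alpha_\star$, $\mathcal G$ and the data. Let $\mathbb Q$ be the same law with the labels of type 2 replaced by fair coins. Given $\alpha_\star$ and $\mathcal G$, the likelihood ratio is $\E_\theta\prod_l(1+y_lg(\alpha_\star^TZ_l\theta))$, with the product over examples of type 2. Relative entropy is at most the logarithm of the second moment of this ratio. By \eqref{mehler} and \eqref{overlap},
\[
\mathrm{KL}(\Pro\|\mathbb Q)\le\E\log\E\big[e^{n|\ip\theta{\theta'}|^k}\,\big|\,\mathcal G\big]\le2^kn\,\E q^k+\log\E e^{2^kn|\zeta|^k}.
\]
Since $h\le N$, we have $n\le c_kN$. For $k\ge2$ and $c_k$ small, the last expectation is at most $\E e^{2^kn\zeta^2}\le2$. For $k=1$, it is at most $2e^{4n^2/N}$. Thus, for small enough $c_k$,
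\[
\mathrm{KL}(\Pro\|\mathbb Q)\le\log2+Cn^{k+1}/N^k\le\log2+h/32 .
\]
Under $\mathbb Q$, the output $\widehat\alpha$ is independent of $\alpha_\star$. By Hoeffding's inequality, the event $E=\{|\ip{\widehat\alpha}{\alpha_\star}|>1/2\}$ has $\mathbb Q(E)\le2e^{-h/8}$. Fano's inequality gives, for $h\ge64$,
\[
\Pro(E)\le\frac{\mathrm{KL}(\Pro\|\mathbb Q)+\log2}{\log(1/\mathbb Q(E))}\le\frac{2\log2+h/32}{h/8-\log2}\le\frac12 .
\]
Together with \eqref{gap}, this proves (i).

\medskip\noindent\textbf{Step 4: No predictor can be learned.} Reveal $\alpha_\star$ and the projection of $\theta$ onto the span of the $n$ vectors $\phi_{\alpha_\star}(z_l)$. The labels carry no further information, and \eqref{overlap} holds again. Let $\bar y_\theta(z)$ be the conditional mean of the label. The smallest possible mean squared error is $1-\E[\bar y_\theta(z_0)\bar y_{\theta'}(z_0)]$. Both $\sin$ and $g$ are centered and bounded by one. By the Hermite expansion, this error is at least
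\[
1-\E|\ip\theta{\theta'}|\ge1-n/N-(N-n)^{-1/2}.
\]
This proves (ii). \qed

\section{Proof of Proposition~\ref{prop:kernel}}\label{app:kernel}

Let $M=2N$ and $v=(y,y')\in[-1,1]^M$. Then $V_\alpha=v^TAv/M$, where $A=2[S_\alpha,\,-I]^T[S_\alpha,\,-I]$ and $\|A\|\le4B^2$. Form $\mathcal T$ by keeping each index independently with probability $\rho=\nt/M$. Set $\tilde v_j=v_j\mathbf 1_{j\in\mathcal T}/\rho$. Then
\[
\frac{v^TA\tilde v}{M}-V_\alpha=\frac1\nt\sum_j(Av)_jv_j(\mathbf 1_{j\in\mathcal T}-\rho).
\]
By Hoeffding's inequality, this is at most $\|A\|\sqrt{M\hb}/\nt$ in absolute value, with probability at least $1-2e^{-\hb}$. Also $|\mathcal T|\le2\nt$ with probability at least $1-e^{-\hb}$, by the Chernoff bound.

Condition on such a $\mathcal T$. For a uniform index $i$, the variable $v_i(A\tilde v)_i$ has mean $v^TA\tilde v/M$ and second moment at most $\|A\|^2\|\tilde v\|^2/M\le2\|A\|^2M/\nt$. Draw $\nv$ independent uniform indices, split them into $\lceil8\hb\rceil$ equal groups, and let $\widehat V_\alpha$ be the median of the group means. By the inequalities of Chebyshev and Hoeffding, it is within $C\|A\|\sqrt{M\hb/(\nt\nv)}$ of the mean, with probability at least $1-e^{-\hb}$. Use $\nt\ge\nv$ and take a union bound over $\Sc$. \qed

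\end{document}
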